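# Semi-Infinite Quadratic Programs of Finite Index and Conditional Gauss Variational Problems

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

Let $K$ be a compact Hausdorff space and $G$ a symmetric lower semicontinuous function on $K\times K$ with values in $(-\infty,\infty]$. Write $(\mu,\nu)=\iint G\,d\mu\,d\nu$, and let $E$ be the set of non-negative Radon measures with $(\mu,\mu)<\infty$. Let $f<\infty$ be upper semicontinuous and summable for every $\mu\in E$, and let $g=(g_1,\dots,g_n):K\to R^n$ be continuous. Put
$$A\mu=\int g\,d\mu,\qquad I(\mu)=(\mu,\mu)-2\int f\,d\mu .$$
The conditional Gauss variational problem asks for
$$V(z)=\inf\{I(\mu);\ \mu\in S(z)\},\qquad S(z)=\{\mu\in E;\ A\mu=z\}.$$
We denote the set of optimal measures by $S_0(z)$ and the interior of $A(E)$ by $U$, and we suppose $U\ne\emptyset$. A *multiplier* of $\mu\in E$ is a vector $w\in R^n$ such that
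$$(\mu,\nu)-\int f\,d\nu\ \ge\ w\cdot A\nu\quad\text{for all }\nu\in E,\text{ with equality for }\nu=\mu. \tag{1}$$
The multipliers of $\mu$ form a convex set $\Lambda(\mu)$.

Following M. Ohtsuka [12], call $\mu$ *independent* if $\det(\int g_j\,d\mu_k)\neq0$ for some measures $0\le\mu_k\le\mu$, $k=1,\dots,n$. M. Yamasaki [15, Theorems 13 and 22] showed that an independent optimal measure has exactly one multiplier $w(\mu)$, and that the one-sided directional derivative of $V$ is
$$V'(z;x)=2\inf\{x\cdot w(\mu);\ \mu\in S_0(z)\text{ independent}\} \tag{2}$$
if $z$ is *$x$-regular*. This hypothesis requires independent optimal measures at $z$ and at the points $z+\varepsilon x$, with determinants bounded away from zero. It can fail at every point. For kernels of positive type, [15, Theorem 24] dispenses with it by using the convexity of $V$.

Later formulas for nonconvex programs also impose a condition at the point $z$, such as uniqueness of multipliers or constancy of rank. See J. Gauvin and F. Dubeau [8], R. Janin [9], J. F. Bonnans and A. Shapiro [6, §4.3], and K. Bai and J. J. Ye [3]. Results for almost every parameter were obtained by J. E. Spingarn and R. T. Rockafellar [13] for smooth programs, by D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis [7] for semi-algebraic ones, and by J. Bolte, E. Pauwels and C. Traoré [5] for definable ones. The last paper also shows that the multiplier formula can fail without definability. These three works concern finitely many variables and do not cover general kernels and fields.

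Our purpose is to remove the regularity hypothesis. The decisive quantity is the *index* of the problem, that is, the number of negative squares of the energy on signed measures annihilated by $A$. Suppose that $G$ is the sum of a kernel of positive type and a bounded kernel, and that some linear combination of the $g_k$ is positive on $K$. With $\mathcal H^s$ denoting Hausdorff measure, we prove the following.

(i) If the index is at most $m$, where $m=1$ or $2$, then outside an $\mathcal H^{n-1+m/2}$-null subset of $U$ the function $V$ is strictly differentiable, and $\nabla V(z)/2$ is the only multiplier of every optimal measure. In particular this holds almost everywhere in $U$.

(ii) If the index is at most $m$, $1\le m<\infty$, and $1\le k\le n$, then the points $A\mu$ with $\dim\Lambda(\mu)\ge k$ form an $\mathcal H^{n-k+m/2}$-null set.

(iii) For $n\ge2$ and $k\le n-1$, the resulting bounds on Hausdorff dimension are attained with continuous kernels. For every finite index $m\ge3$, both conclusions of (i) can fail throughout an open set.

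Statement (ii) extends to indefinite problems the bound $n-k$ known for the singular sets of convex functions and monotone operators [1], [2], [16]. Each negative square costs half a dimension.

We set up an abstract quadratic program in §2 and collect two lemmas on small sets in §3. The abstract forms of (ii) and (i) are proved in §4 and §5. They are applied to the Gauss problem in §6, where neither compactness nor semicontinuity is needed. In §7 we give a criterion at a prescribed point, valid for every lower semicontinuous kernel, which contains (2). Statement (iii) is proved in §8.

## §2. Semi-infinite quadratic programs

In §§2, 4 and 5, $X$ is a real linear space without topology, $E$ is a convex cone with $0\in E$ and $X=E-E$, and $(\ ,\ )$ is a symmetric bilinear form on $X$. Further, $f$ is a linear functional and $A$ is a linear map of $X$ onto $R^n$. We call these data a *program*. Put
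$$I(\mu)=(\mu,\mu)-2f(\mu),\qquad \ell_\mu(\sigma)=(\mu,\sigma)-f(\sigma),$$
and define $S(z)$, $S_0(z)$, $V$, $U$ and $\Lambda(\mu)$ as in §1. Note that
$$I(\mu+\sigma)=I(\mu)+2\ell_\mu(\sigma)+(\sigma,\sigma). \tag{3}$$

DEFINITION 1. The *index* of the program is the supremum of the dimensions of the subspaces of $\ker A$ on which $(\ ,\ )$ is negative definite.

The first lemma is standard; compare [15, Theorems 12 and 20].

LEMMA 1. *If $z\in U$ and $\mu\in S_0(z)$, then $\Lambda(\mu)$ is nonempty and compact, and for all $x\in R^n$*
$$\limsup_{\varepsilon\to+0}\frac{V(z+\varepsilon x)-V(z)}{\varepsilon}\le2\max_{w\in\Lambda(\mu)}x\cdot w .$$

PROOF. The convex cone $\Gamma=\{\nu-t\mu;\ \nu\in E,\ t\ge0\}$ satisfies $A\Gamma=R^n$, since $z\in U$. Put
$$p(x)=\inf\{\ell_\mu(\sigma);\ \sigma\in\Gamma,\ A\sigma=x\}.$$
For $\sigma\in\Gamma$ we have $\mu+\varepsilon\sigma\in E$ for small $\varepsilon>0$. By (3), the upper limit in the statement is at most $2p(x)$. The case $x=0$ gives $p(0)=0$. Hence $p$ is finite and sublinear. Since $w\in\Lambda(\mu)$ if and only if $w\cdot x\le p(x)$ for all $x$, the set $\Lambda(\mu)$ is nonempty and compact, and $p$ is its support function. ∎

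We shall use the following local boundedness condition.

(L) Each point of $U$ is the centre of an open ball $O\subset U$ for which there is a convex set $M\subset E$ with these properties: $(\mu,\nu)$, $f(\mu)$ and $A\mu$ are bounded for $\mu,\nu\in M$, and $V(z)=\inf\{I(\mu);\ \mu\in M\cap S(z)\}$ for $z\in O$.

LEMMA 2. *Under* (L), *$V$ is finite and locally Lipschitz in $U$.*

PROOF. Finiteness is clear. Let $O$ have radius $3r$, and let $z\neq z'$ lie in the concentric ball of radius $r$. Then $z'=z+t(\zeta-z)$ with $t=|z'-z|/2r<1$ and $\zeta\in O$. For $\mu\in M\cap S(z)$ and $\nu\in M\cap S(\zeta)$, (3) gives
$$V(z')\le I(\mu+t(\nu-\mu))\le I(\mu)+Ct,$$
where $C$ depends only on $M$. Take the infimum over $\mu$. ∎

A vector $q$ is a *supergradient* of $V$ at $z$ if $V(z+h)\le V(z)+q\cdot h+o(|h|)$. If $V$ is Lipschitz near $z$, the estimate of Lemma 1 is uniform for $|x|=1$. In that case, if $\mu\in S_0(z)$ and $\Lambda(\mu)=\{w\}$, then $2w$ is a supergradient at $z$.

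## §3. Two lemmas on small sets

The next lemma adapts the density argument used for the limiting case of Sard's theorem by S. M. Bates [4] and C. G. Moreira [11].

LEMMA 3. *Let $l\ge0$, $m\ge1$ and $D\subset R^l\times R^m$. If $\Phi:D\to R^n$ satisfies*
$$|\Phi(t,y)-\Phi(t',y')|\le C(|t-t'|+|y-y'|^2),$$
*then $\mathcal H^{s}(\Phi(D))=0$ for $s=l+m/2$.*

PROOF. By splitting $D$ into bounded parts and extending $\Phi$ by continuity, we may suppose $D$ compact. An *$r$-box* is the product of a half-open cube of the grid of side $r^2$ in $R^l$ and a half-open cube of the grid of side $r$ in $R^m$. Its volume is $r^{2s}$. Let $D_r$ be the union of the $r$-boxes meeting $D$. Its volume $|D_r|$ tends to $|D|$ as $r\to0$.

Fix an integer $N\ge2$. The constants $C_i$ below do not depend on $r$ or $N$. An $r$-box is a union of $N^{2s}$ $(r/N)$-boxes. Call an $r$-box in $D_r$ *full* if all of these meet $D$. The boxes of $D_r$ which are not full have total volume at most $N^{2s}(|D_r|-|D_{r/N}|)$, which tends to $0$ with $r$. The part of $D$ in any one of them has an image of diameter at most $C_1r^2$. Thus the sum of the $s$-th powers of these diameters tends to $0$.

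Divide a full box into $N^l$ columns by cutting its first factor into cubes of side $r^2/N$. Let $(t,y)$ and $(t',y')$ be points of $D$ in one column, and fix a grid cube $Q$ of side $r^2/N^2$ in the first factor of that column. In the second factor, join $y$ to $y'$ by a chain of at most $mN$ adjacent grid cubes of side $r/N$. Choose a point of $D$ in the product of $Q$ with each of them.

As we pass from $(t,y)$ to $(t',y')$ through these points, $\Phi$ changes by at most $C_2r^2/N$ in the first and last steps, and by at most $C_2r^2/N^2$ in each other step. So the part of $D$ in a column has an image of diameter at most $C_3r^2/N$. The full boxes therefore contribute at most
$$|D_r|\,r^{-2s}N^l(C_3r^2/N)^s=C_3^sN^{-m/2}|D_r| .$$
Let $r\to0$ and then $N\to\infty$. ∎

The following fact is well known.

LEMMA 4. *For a real function $V$ on an open subset of $R^n$, the set $Z$ of points with more than one supergradient has $\sigma$-finite $\mathcal H^{n-1}$-measure.*

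PROOF. For $z\in Z$ there are rational vectors $q_0\ne q_1$ and a rational $r>0$ such that, with $c=|q_1-q_0|$,
$$V(z+h)-V(z)\le q_i\cdot h+c|h|/4\qquad(|h|\le r,\ i=0,1).$$
If $z$ and $z+h$ have the same data and $|h|\le r$, adding their inequalities gives $|(q_1-q_0)\cdot h|\le c|h|/2$. Hence $Z$ is covered by countably many Lipschitz graphs over hyperplanes. ∎

## §4. Dimension of the set of multipliers

LEMMA 5. *If the index is at most $m<\infty$, there are linear maps $T:X\to R^m$ and $F:X\to R^n$ such that*
$$(\sigma,\sigma)\ge F\sigma\cdot A\sigma-|T\sigma|^2\qquad(\sigma\in X).$$

PROOF. Let $J$ be a linear right inverse of $A$, and put $\sigma_0=\sigma-JA\sigma$. Take a negative definite subspace of $\ker A$ of largest dimension, with a basis satisfying $(e_i,e_j)=-\delta_{ij}$. Let $T\sigma$ have the coordinates $(\sigma_0,e_i)$, completed by zeros.

The vector $\sigma_1=\sigma_0+\sum(\sigma_0,e_i)e_i$ lies in $\ker A$ and is orthogonal to every $e_i$. By maximality,
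$$0\le(\sigma_1,\sigma_1)=(\sigma_0,\sigma_0)+|T\sigma|^2 .$$
Define $F$ by $F\sigma\cdot x=(\sigma+\sigma_0,Jx)$. Then $(\sigma,\sigma)=(\sigma_0,\sigma_0)+F\sigma\cdot A\sigma$. ∎

Put
$$\Sigma_k=\{A\mu;\ \mu\in E,\ \dim\Lambda(\mu)\ge k\}.$$
Here $\mu$ is not required to be optimal.

THEOREM 1. *Assume that the index is at most $m$, where $1\le m<\infty$. Then $\mathcal H^{n-k+m/2}(\Sigma_k)=0$ for $1\le k\le n$.*

PROOF. Let $w\in\Lambda(\mu)$, $w'\in\Lambda(\mu')$, $z=A\mu$ and $z'=A\mu'$. Adding the inequalities $\ell_\mu(\mu'-\mu)\ge w\cdot(z'-z)$ and $\ell_{\mu'}(\mu-\mu')\ge w'\cdot(z-z')$, we get
$$(w-w')\cdot(z-z')\ge(\mu-\mu',\mu-\mu').$$
Put $v=w-F\mu$ and $y=T\mu$, and define $v'$, $y'$ likewise. Lemma 5 gives
$$(v-v')\cdot(z-z')\ge-|y-y'|^2 . \tag{4}$$
Consequently, if both $\Lambda(\mu)-F\mu$ and $\Lambda(\mu')-F\mu'$ contain points within distance $\eta$ of each of the vectors $q_0,\dots,q_k$, then
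$$\max_{i,j}\,(q_j-q_i)\cdot(z-z')\le|y-y'|^2+2\eta|z-z'| . \tag{5}$$

For each $z\in\Sigma_k$ fix $\mu\in S(z)$ and affinely independent points $v_0,\dots,v_k$ of $\Lambda(\mu)-F\mu$. Choose a rational $c>0$ such that the matrix with columns $v_i-v_0$, $1\le i\le k$, has least singular value greater than $c\sqrt k$. Then choose rational vectors $q_i$ with $|q_i-v_i|\le c/4$ and with the same property. If $P$ is the orthogonal projection onto the span of the $q_i-q_0$, then
$$\max_{i,j}(q_j-q_i)\cdot h\ge c|Ph|\qquad(h\in R^n).$$

There are countably many possible data $(c,q_0,\dots,q_k)$, so it suffices to treat the points with given data. For two such points put $h=z-z'$. By (5),
$$c|Ph|\le|y-y'|^2+\tfrac c2(|Ph|+|h-Ph|),$$
and hence
$$|h|\le2|h-Ph|+\tfrac2c|y-y'|^2 .$$
Thus $z$ is a function of $(z-Pz,y)\in R^{n-k}\times R^m$, and Lemma 3 applies to this function. ∎

REMARK 1. The countable decomposition is the usual one for monotone operators [1], [16]. Inequality (4) says that the triples $(z,v,y)$ form a monotone set in a pseudo-Euclidean space. D. Kramkov and M. Sîrbu [10] studied a different singular set in this setting, that of the projection onto a monotone set.

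COROLLARY. *Assume also* (L). *For almost every $z\in U$, $V$ is differentiable at $z$, and every $\mu\in S_0(z)$ satisfies $\nabla V(z)/2\in\Lambda(\mu)$ and $\dim\Lambda(\mu)<m/2$.*

PROOF. Use Lemmas 1 and 2, Rademacher's theorem, and the fact that $\Sigma_k$ is Lebesgue null for $k\ge m/2$. ∎

## §5. Differentiability of $V(z)$

We say that $V$ is *strictly differentiable* at $z$ if
$$V(z'')-V(z')=\nabla V(z)\cdot(z''-z')+o(|z''-z'|)\qquad(z',z''\to z).$$
A Lipschitz function need not have this property at any point. Our main result is

THEOREM 2. *Assume* (L), *and assume that the index is at most $m$, where $m=1$ or $2$. Then for all $z\in U$ outside an $\mathcal H^{n-1+m/2}$-null set, $V$ is strictly differentiable at $z$ and*
$$\Lambda(\mu)=\{\nabla V(z)/2\}\quad\text{for every }\mu\in S_0(z).$$

PROOF. Optimal solutions need not exist, and a limit of multipliers need not be a multiplier. We therefore enlarge the program by the standard ultrapower construction. It suffices to work in one ball $O$ given by (L). Replacing $M$ by $\{t\mu;\ 0\le t\le1,\ \mu\in M\}$, we may suppose $0\in M$.

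*The enlarged program.* Let $\tilde E$ be the convex cone of sequences $\tilde\mu=(\mu_p)$ which are contained in $tM$ for some $t>0$, and let $\tilde X=\tilde E-\tilde E$. Fix a free ultrafilter on the positive integers and write $\operatorname{Lim}$ for the limit along it. Put
$$(\tilde\sigma,\tilde\tau)=\operatorname{Lim}(\sigma_p,\tau_p),\qquad \tilde f(\tilde\sigma)=\operatorname{Lim}f(\sigma_p),\qquad \tilde A\tilde\sigma=\operatorname{Lim}A\sigma_p .$$
This is a program with $\tilde A(\tilde E)\supset O$. Its value equals $V$ on $O$. Indeed, minimizing sequences give $\tilde V\le V$. Conversely, $I(\mu_p)\ge V(A\mu_p)$ and the continuity of $V$ give $\tilde V\ge V$.

Its index is at most $m$. To see this, choose a linear right inverse $J$ of $A$ with values in the span of $M$. Suppose that $\tilde\sigma^1,\dots,\tilde\sigma^{m+1}\in\ker\tilde A$ had a negative definite Gram matrix. The Gram matrices of the vectors $\sigma^i_p-JA\sigma^i_p\in\ker A$ converge to it along the ultrafilter. One of them would then be negative definite, which is impossible.

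Let $\tilde\Sigma_1$ be the set $\Sigma_1$ of the enlarged program. By Theorem 1 and Lemma 4, $\Sigma_1\cup\tilde\Sigma_1\cup Z$ is $\mathcal H^{n-1+m/2}$-null. Fix $z\in O$ outside this set.

*Limits of gradients.* Let $z_p\to z$ be points of $O$ at which $V$ is differentiable, and suppose that $\nabla V(z_p)\to2w$. Choose $0<t_p<1/p$ such that
$$V(z_p+h)\ge V(z_p)+\nabla V(z_p)\cdot h-|h|/p\qquad(|h|\le pt_p).$$
Choose $\mu_p\in M\cap S(z_p)$ with $I(\mu_p)\le V(z_p)+t_p^2$. Then $\tilde\mu=(\mu_p)$ is optimal at $z$ for the enlarged program.

Let $\tilde\nu\in\tilde E$ and $\sigma_p=\nu_p-\mu_p$. We have $\mu_p+t_p\sigma_p\in S(z_p+t_pA\sigma_p)$, and $|A\sigma_p|\le p$ for large $p$. For such $p$, (3) yields
$$\nabla V(z_p)\cdot A\sigma_p-|A\sigma_p|/p\le t_p+2\ell_{\mu_p}(\sigma_p)+t_p(\sigma_p,\sigma_p).$$
In the limit,
$$w\cdot\tilde A(\tilde\nu-\tilde\mu)\le\tilde\ell_{\tilde\mu}(\tilde\nu-\tilde\mu).$$
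The choices $\tilde\nu=0$ and $\tilde\nu=2\tilde\mu$ show that $\tilde\ell_{\tilde\mu}(\tilde\mu)=w\cdot z$. Hence $w$ is a multiplier of $\tilde\mu$. It is the only one, since $z\notin\tilde\Sigma_1$. By the observation at the end of §2, $2w$ is a supergradient of $\tilde V=V$ at $z$.

*Conclusion.* Since $z\notin Z$, the vector $w$ does not depend on the sequence $\{z_p\}$. The gradients of $V$ are bounded near $z$, so $\nabla V(z')\to2w$ as $z'\to z$ through points of differentiability. Hence the Lipschitz constant of $V(z')-2w\cdot z'$ on a ball about $z$ tends to $0$ with the radius. This is strict differentiability.

Finally let $\mu\in S_0(z)$. By Lemma 1 and $z\notin\Sigma_1$, it has exactly one multiplier. Twice this multiplier is a supergradient, and so equals $\nabla V(z)$. ∎

A given line may lie entirely in the exceptional set. The next result covers every line. It is the kind of chain rule obtained in [5] for definable programs.

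THEOREM 3. *Assume* (L), *and assume that the index is at most $2$. Let $\zeta:[0,1]\to U$ be Lipschitz. Then for almost every $t$,*
$$(V\circ\zeta)'(t)=2w\cdot\zeta'(t)\quad\text{for all }\mu\in S_0(\zeta(t))\text{ and }w\in\Lambda(\mu).$$

PROOF. Let $L>0$ be a Lipschitz constant of $\zeta$. Let $H$ be the set of $t\in(0,1)$ such that $\zeta'(t)$ exists and some $\mu\in S(\zeta(t))$ has multipliers $w_0,w_1$ with $(w_1-w_0)\cdot\zeta'(t)\neq0$. For $t\in H$ fix such $\mu,w_0,w_1$ and put $y=T\mu\in R^2$. There are rational $c,r>0$ and rational vectors $q_0,q_1$ with $|q_i-(w_i-F\mu)|\le c/2L$ and
$$|(q_1-q_0)\cdot(\zeta(t')-\zeta(t))|\ge2c|t'-t|\qquad(|t'-t|\le r).$$
If $t,t'\in H$ have the same data and $|t-t'|\le r$, then (5) gives $c|t-t'|\le|y-y'|^2$. By Lemma 3 with $l=0$ and $m=2$, the set $H$ is null.

Let $\zeta$ and $V\circ\zeta$ be differentiable at $t\in(0,1)\setminus H$. Lemma 1 with $x=\pm\zeta'(t)$, together with Lemma 2, gives $\pm(V\circ\zeta)'(t)\le\pm2w\cdot\zeta'(t)$. ∎

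## §6. Conditional Gauss variational problem

In this section we use the general setting of [15, §8]. A kernel is a symmetric Borel function on $\Omega\times\Omega$ with values in $(-\infty,\infty]$, bounded below on compact sets, where $\Omega$ is a locally compact Hausdorff space. The set $B\subset\Omega$ is measurable for all measures of finite energy. The class $E$ consists of the non-negative measures of compact support and finite energy carried by $B$. The functions $f$ and $g_k$ are summable for every $\mu\in E$, and $U\neq\emptyset$. We assume:

(K.1) $G=G_0+G_1$, where $G_1$ is a bounded kernel and $G_0$ is a kernel of positive type. That is, its energy satisfies $(\mu-\nu,\mu-\nu)_0\ge0$ for measures of finite energy.

(K.2) On $B$, $f$ is bounded above and $a\cdot g\ge1$ for some $a\in R^n$.

By (K.1), mutual energies are finite on $E$. We thus have a program on $X=E-E$.

THEOREM 4. *Under* (K.1) *and* (K.2), *condition* (L) *holds. Hence Theorem 1 and its corollary apply whenever the index is finite. If the index is at most $m\in\{1,2\}$, then Theorem 3 applies, and outside an $\mathcal H^{n-1+m/2}$-null subset of $U$ the function $V$ is strictly differentiable, every $\mu\in S_0(z)$ has exactly one multiplier $w(\mu)$, and*
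$$V'(z;x)=2x\cdot w(\mu)\qquad(x\in R^n,\ \mu\in S_0(z)).$$

PROOF. Only (L) needs proof. About a given point of $U$ take a ball $O$ inside a simplex with vertices $A\nu_0,\dots,A\nu_n$, where $\nu_j\in E$. Since $I$ is bounded on the convex hull of the $\nu_j$, we have $V\le c$ on $O$ for some $c$.

By (K.2), measures $\mu\in E$ with $A\mu\in O$ have mass at most $b=\sup_{z\in O}a\cdot z$. If also $I(\mu)\le c+1$, then
$$(\mu,\mu)_0-2\int f\,d\mu\le c+1+b^2\sup|G_1|,\qquad \int f\,d\mu\le b\sup f^+ .$$
As $(\mu,\mu)_0\ge0$, both $(\mu,\mu)_0$ and $|\int f\,d\mu|$ are bounded by a constant $\rho$. The set
$$M=\Big\{\mu\in E;\ A\mu\in O,\ (\mu,\mu)_0\le\rho,\ \Big|\int f\,d\mu\Big|\le\rho\Big\}$$
is convex, and Schwarz's inequality gives $|(\mu,\nu)|\le\rho+b^2\sup|G_1|$ on it. ∎

REMARK 2. In the setting of §1, (K.2) and vague compactness give $S_0(z)\neq\emptyset$ for $z\in A(E)$. The index is at most $m$ if $G_1(u,v)=-\sum_{j=1}^my_j(u)y_j(v)$. It is at most $2$ if $\Omega$ is a compact plane set, $g_1=1$, and $G(u,v)=|u-v|^{-\alpha}+c|u-v|^2$ with $0<\alpha<2$ and $c>0$.

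## §7. A criterion at a given point

We return to the setting of §1 and impose neither (K.1) nor a bound on the index. Thus $E$ need not be convex. In smooth programming it is known that uniqueness of multipliers yields a formula like (2) [8], [6, Theorem 4.26], [3]. We adapt this principle to an energy which is only lower semicontinuous.

Let $\tau$ be the weakest topology on $E$ which contains the vague topology and makes $I$ continuous. Let $E^c$ be the set of $\nu\in E$ for which $\mu\mapsto(\mu,\nu)$ is finite and $\tau$-continuous on $E$. It is a convex cone. For $\gamma=(\varphi,\nu)\in C(K)\times E^c$ put $\gamma[\mu]=\varphi\mu+\nu$. If $|\varphi|\le1$, then $\mu+\gamma[\mu]\in E$ and (3) holds with $\sigma=\gamma[\mu]$.

LEMMA 6. *The functions $A\gamma[\mu]$, $\ell_\mu(\gamma[\mu])$ and $(\gamma[\mu],\gamma'[\mu])$ of $\mu$ are $\tau$-continuous.*

PROOF. If a finite sum of finite lower semicontinuous functions is continuous, then so is each term. Applied to $I$, this gives the continuity of $(\mu,\mu)$ and $\int f\,d\mu$. For continuous $\varphi,\psi$ with values in $[0,1]$, write
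$$\mu=\varphi\mu+(1-\varphi)\mu=\psi\mu+(1-\psi)\mu.$$
The same principle gives the continuity of $(\varphi\mu,\psi\mu)$, of $\int f\varphi\,d\mu$, and of $(\varphi\mu,\nu)$ for $\nu\in E^c$. The rest follows by linearity. ∎

DEFINITION 2. An optimal measure $\mu$ is *determinate* if exactly one vector $w=w(\mu)$ satisfies
$$\ell_\mu(\gamma[\mu])\ge w\cdot A\gamma[\mu]\quad\text{for all }\gamma\in C(K)\times E^c. \tag{6}$$

Every multiplier satisfies (6), as one sees by applying (1) to $\nu$ and to $(1\pm t\varphi)\mu$ for small $t$.

LEMMA 7. *An optimal measure $\mu$ is determinate in each of the following cases:*

(a) *$\mu$ is independent;*

(b) *$\mu$ has exactly one multiplier, and $G=G_0+G_1$ with $G_0$ of positive type and $G_1$ finite and continuous.*

PROOF. (a) A multiplier exists by [15, Theorem 13], quoted in §1. If $w$ and $w'$ satisfy (6), the choices $\gamma=(\pm\varphi,0)$ give $(w-w')\cdot g=0$ $\mu$-a.e. Independence gives $w=w'$.

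(b) Let $\mu_\alpha\to\mu'$ in $\tau$. Then $(\mu_\alpha,\mu_\alpha)_0\to(\mu',\mu')_0$, and $\liminf(\mu_\alpha,\mu')_0\ge(\mu',\mu')_0$ by lower semicontinuity. Hence $(\mu_\alpha-\mu',\mu_\alpha-\mu')_0\to0$. By Schwarz's inequality $E^c=E$, so (6) is equivalent to (1). ∎

LEMMA 8. *Let $\mu$ be determinate and $\delta>0$. There are a $\tau$-neighborhood $W$ of $\mu$ and $r>0$ such that*
$$V(A\mu'+h)\le I(\mu')+2w(\mu)\cdot h+\delta|h|\qquad(\mu'\in W,\ |h|\le r).$$

PROOF. Put $w=w(\mu)$. The convex cone of all $A\gamma[\mu]$ is $R^n$. Otherwise some $v\ne0$ would satisfy $v\cdot A\gamma[\mu]\le0$ for all $\gamma$, and $w+v$ would satisfy (6). Hence
$$p(x)=\inf\{\ell_\mu(\gamma[\mu]);\ A\gamma[\mu]=x\}$$
is finite and sublinear. Its only linear minorant is $w\cdot x$, so $p(x)=w\cdot x$.

Take a finite $1/4$-net $\{x_j\}$ of the unit sphere. Choose $\gamma_j$ with $A\gamma_j[\mu]=x_j$ and $\ell_\mu(\gamma_j[\mu])<w\cdot x_j+\delta/8$. By Lemma 6 there is $W$ on which the numbers $(\gamma_i[\mu'],\gamma_j[\mu'])$ are bounded and
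$$|A\gamma_j[\mu']-x_j|<1/4,\qquad \ell_{\mu'}(\gamma_j[\mu'])<w\cdot A\gamma_j[\mu']+\delta/8 .$$
Every $h$ is within $|h|/2$ of one of the vectors $|h|A\gamma_j[\mu']$. Repeating this with the successive remainders, we get $h=A\sigma$, where $\sigma=\sum t_j\gamma_j[\mu']$, $t_j\ge0$ and $\sum t_j\le2|h|$. For small $|h|$, uniformly in $\mu'\in W$, we have $\mu'+\sigma\in E$ and
$$I(\mu'+\sigma)\le I(\mu')+2w\cdot h+\delta|h|/2+C|h|^2 .$$
This proves the lemma. ∎

THEOREM 5. *Let $z,x\in R^n$. Assume that for every sequence $\varepsilon_p\downarrow0$ there are $\mu_p\in S_0(z+\varepsilon_px)$, for large $p$, which have a determinate element of $S_0(z)$ as a vague cluster point. Then*
$$V'(z;x)=2\min\{x\cdot w(\mu);\ \mu\in S_0(z)\text{ determinate}\},$$
*and the minimum is attained at every such cluster point.*

PROOF. Put $\Delta(\varepsilon)=(V(z+\varepsilon x)-V(z))/\varepsilon$. Lemma 8 with $\mu'=\mu$ shows that $\limsup_{\varepsilon\to+0}\Delta(\varepsilon)\le2x\cdot w(\mu)$ for every determinate $\mu\in S_0(z)$.

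Let $\Delta(\varepsilon_p)$ tend to $\liminf_{\varepsilon\to+0}\Delta(\varepsilon)$, and let a subnet $\mu_\alpha$ of $\{\mu_p\}$ converge vaguely to a determinate $\mu\in S_0(z)$. By the first step, $\limsup I(\mu_\alpha)\le V(z)=I(\mu)$. Since $I$ is lower semicontinuous, $\mu_\alpha\to\mu$ in $\tau$. Lemma 8 with $\mu'=\mu_\alpha$ and $h=-\varepsilon_\alpha x$ gives eventually
$$\Delta(\varepsilon_\alpha)\ge2x\cdot w(\mu)-\delta|x| .$$
This proves the formula. Since $\lim\Delta(\varepsilon)$ exists, the last argument applies to every sequence $\varepsilon_p$ and every such cluster point. ∎

COROLLARY. *The hypothesis of Theorem 5 holds if $z$ is $x$-regular, and then* (2) *follows. It holds for all $x$ if $z\in A(E)$, $a\cdot g>0$ on $K$ for some $a$, and every element of $S_0(z)$ is determinate.*

PROOF. In both cases $S_0(z)$ has a determinate element, so $\limsup_{h\to0}V(z+h)\le V(z)$ by Lemma 8. Hence every vague cluster point of measures $\mu_p\in S_0(z+\varepsilon_px)$ lies in $S_0(z)$. In the second case such $\mu_p$ exist for large $p$ and have bounded mass, which suffices.

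In the first case, the definition of $x$-regularity [15, §10] provides $\mu_p$ of bounded mass and decompositions $\mu_p=\sum_{k=1}^n\mu_{p,k}$ into non-negative measures with $\liminf|\det(\int g_j\,d\mu_{p,k})|>0$. Along a subnet on which all components converge, the limit of $\mu_p$ is independent. It is therefore determinate and attains the minimum. ∎

EXAMPLE. Let $K=[-1,1]$, $g(u)=(1,u)$, $f(u)=-u^2$ and $G(u,v)=(u^2-v^2)^2$. The index is $1$. By Jensen's inequality, the only optimal measure at $z\in U$ is a point mass at an interior point of $K$. So no point is $x$-regular, and $G$ is not of positive type. The multiplier is unique, because $G(\cdot,\mu)-f$ is differentiable. Thus Theorem 5 applies throughout $U$.

## §8. Sharpness

The following maps are of the kind used in counterexamples to Sard's theorem since H. Whitney [14]. Let $\Xi$ be the compact space of sequences $\omega=(\omega_1,\omega_2,\dots)$ of zeros and ones.

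LEMMA 9. *For $m,k\ge1$ there are continuous maps $y:\Xi\to R^m$ and $c:\Xi\to[0,1]^k$ such that $y(\Xi)$ affinely spans $R^m$ and*
$$|c(\omega)-c(\omega')|\le|y(\omega)-y(\omega')|^2 . \tag{7}$$
*The set $C=c(\Xi)$ equals $[0,1]^k$ if $m>2k$, and has Hausdorff dimension at least $m/2$ if $m\le2k$. If $k=1$ and $m\le2$, then $\operatorname{dist}(\cdot,C)$ has no right derivative on a subset of $C$ of dimension at least $m/2$.*

PROOF. Put $d_j=2^{-j}$ if $m>2k$, and $d_j=2^{-2kj/m}16^{-\lfloor\log_2j\rfloor}$ otherwise. Then $d_1\le1/2$ and $d_{j+1}\le d_j/2$. Define the coordinates of $y$ and $c$ by
$$y_i(\omega)=\kappa\sum_{j\ge1}\omega_{(j-1)m+i}\frac{2^{-j}}j,\qquad c_i(\omega)=\sum_{j\ge1}\omega_{(j-1)k+i}\,d_j .$$
Suppose that $\omega$ and $\omega'$ first differ at the place $p$, and put $j=\lceil p/m\rceil$. Then
$$|y(\omega)-y(\omega')|\ge\frac{\kappa2^{-j}}{j(j+1)}\ge C_1\kappa2^{-p/m}p^{-2},$$
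$$|c(\omega)-c(\omega')|\le2\sqrt k\,d_{\lceil p/k\rceil}\le C_22^{-2p/m}p^{-4},$$
with positive constants depending only on $m$ and $k$. So (7) holds for large $\kappa$. The spanning property and the assertion for $m>2k$ are clear.

Let $m\le2k$, and let $\lambda$ be the image under $c$ of the fair coin-tossing measure. In each coordinate the $2^j$ partial sums of length $j$ are at least $d_j$ apart, and the remainders are at most $d_j$. Hence a set of diameter at most $d_j$ has $\lambda$-measure at most $3^k2^{-jk}$. Since $\log_2(1/d_j)/j\to2k/m$, the mass distribution principle shows that every set of positive $\lambda$-measure has dimension at least $m/2$.

Now let $k=1$. If $j+1$ is a power of $2$, the remainders after $j$ terms are at most $d_j/16$. For almost every $\omega$ we have $\omega_j=0$ for infinitely many such $j$. For these $j$ and $t=c(\omega)$,
$$t+d_j\in C,\qquad \operatorname{dist}(t+d_j/2,C)\ge d_j/4 .$$
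So there is no right derivative at $t$. ∎

THEOREM 6. *Let $n\ge2$, $1\le m<\infty$ and $x=(0,1,0,\dots,0)$. Each of the following occurs for a problem of index $m$ with $K$ compact and metrizable, $G$ finite and continuous, $f=0$ and $g_1=1$.*

(a) *For given $k$ with $1\le k\le n-1$, the set of $z\in U$ at which every optimal measure satisfies $\dim\Lambda(\mu)\ge k$ has Hausdorff dimension $\min\{n,\ n-k+m/2\}$. It has interior points if $m>2k$.*

(b) *For $m\le2$, the set of $z\in U$ at which $V'(z;x)$ does not exist has dimension $n-1+m/2$.*

(c) *For $m\ge3$, there is a nonempty open subset of $U$ on which $V$ is nowhere strictly differentiable. At each of its points, every optimal measure has multipliers $w^\pm$ with $2x\cdot w^\pm=\pm z_1$, whereas $(V(z+\varepsilon x)-V(z))/\varepsilon\in[0,z_1/2]$ for small $\varepsilon>0$.*

PROOF. Take $y$, $c$ and $C$ from Lemma 9, and let $\psi:C\to R$ have Lipschitz constant at most $1/2$. Let $Q=[-1,2]^{n-1}$, and write $\bar u$ for the first $k$ coordinates of $u\in Q$. On $K=\Xi\times Q$ put
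$$g(\omega,u)=(1,u),\qquad h(\omega,u)=|\bar u-c(\omega)|+\psi(c(\omega)),$$
$$G((\omega,u),(\omega',u'))=|y(\omega)-y(\omega')|^2+\tfrac12\big(h(\omega,u)+h(\omega',u')\big).$$
Conditions (K.1) and (K.2) hold. On $\ker A$ we have $(\sigma,\sigma)=-2|\int y\,d\sigma|^2$. Differences of point masses with the same $u$ show that $\sigma\mapsto\int y\,d\sigma$ maps $\ker A$ onto $R^m$. So the index is $m$. Moreover $U=\{s(1,a);\ s>0,\ a\in Q^\circ\}$, and for $s>0$
$$V(sz)=s^2V(z),\qquad \Lambda(s\mu)=s\Lambda(\mu).$$

Let $\mu\in S(1,a)$, and let primes refer to the second variable of integration. By (7) and Jensen's inequality,
$$\begin{aligned}I(\mu)&=\iint\big(|y-y'|^2+|\bar u-c|+\psi(c')\big)\,d\mu\,d\mu\\
&\ge\iint\big(|\bar u-c'|+\psi(c')\big)\,d\mu\,d\mu\ \ge\ \int\big(|\bar a-c'|+\psi(c')\big)\,d\mu .\end{aligned}$$
Comparing with point masses, we obtain
$$V(1,a)=\min_{t\in C}\big(|\bar a-t|+\psi(t)\big). \tag{8}$$

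Suppose that $\bar a\in C$. The minimum in (8) is then $\psi(\bar a)$, and it is attained only at $t=\bar a$. An optimal $\mu$ must therefore have $c=\bar a$ $\mu$-a.e. The expression for $I(\mu)$ then shows that $\bar u=\bar a$ and $y=y(\omega^0)$ $\mu$-a.e., for some $\omega^0$ with $c(\omega^0)=\bar a$. By (7), the potential of $\mu$ satisfies
$$G((\omega,u),\mu)=|y(\omega)-y(\omega^0)|^2+\tfrac12\big(h(\omega,u)+\psi(\bar a)\big)\ge\psi(\bar a)+\tfrac12|\bar u-\bar a|,$$
with equality $\mu$-a.e. Hence
$$(\psi(\bar a)-b\cdot\bar a,\ b,\ 0)\in\Lambda(\mu)\qquad\text{for all }b\in R^k\text{ with }|b|\le1/2. \tag{9}$$

(a) The set $\{s(1,a)\in U;\ \bar a\in C\}$ is a diffeomorphic image of the product of $C$ and an open subset of $R^{n-k}$. The lower bound and the assertion on interior points follow from (9) and Lemma 9. The upper bound follows from Theorem 1.

(b) Take $k=1$ and $\psi=0$. By (8), $V(s,sa)=s^2\operatorname{dist}(a_1,C)$. Lemma 9 gives the lower bound in the same way, and Theorem 4 gives the upper bound.

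(c) Take $k=1$, so that $C=[0,1]$. Let $H\subset[0,1]$ be a measurable set such that both $H$ and its complement meet every subinterval in positive measure, and put $\psi(t)=|H\cap[0,t]|/2$. For $0<a_1<1$ we have $V(s,sa)=s^2\psi(a_1)$. Since $\psi'$ takes each of the values $0$ and $1/2$ on a dense set, $V$ is nowhere strictly differentiable there. The remaining assertions follow from $0\le\psi'\le1/2$ and from (9) with $b=\pm1/2$. ∎

REMARK 3. In case (c), neither $2\inf_\mu\min_{w\in\Lambda(\mu)}x\cdot w$ nor $2\inf_\mu\max_{w\in\Lambda(\mu)}x\cdot w$, with $\mu$ ranging over $S_0(z)$, gives $V'(z;x)$ at any point of the open set. Thus the restriction to index at most $2$ in Theorems 2, 3 and 4 cannot be relaxed, even if (2) is replaced by one of these formulas.
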